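\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Extending Strategyproof Ordinal Mechanisms\\ to More Indifference Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a mechanism which selects a lottery over $m$ alternatives is strategyproof for preferences with at most $k$ indifference classes. Can it be extended to finer preferences? We show that the three axioms into which \citet{MS} decompose strategyproofness give different answers. Separation upper and lower invariance can always be retained on the full domain if $k\ge4$, but not always if $k=3$. Separation monotonicity cannot always be retained along with them: for every $2\le k<m$, some strategyproof two-agent mechanism has no extension to $k+1$ classes that is even weakly strategyproof. For $k\geq 4$ we determine the size of this failure. There is always an upper and lower invariant extension under which no agent gains more than $1/2$ by misreporting, and no smaller constant works for all $m$. In contrast, deterministic mechanisms have strategyproof extensions whenever $k\ge3$.
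\end{abstract}

\noindent\textbf{JEL:} D71, D82

\section{Introduction}
Ordinal mechanisms often collect only coarse preferences. Voters may be asked to approve or disapprove of candidates, and reviewers to sort proposals into a few tiers. With two tiers, approval voting is strategyproof \citep{BF}. With complete rankings, every strategyproof mechanism is a lottery over mechanisms that consult a single agent or choose between two fixed alternatives \citep{G}. One might expect the difference to disappear after a few tiers, so that every strategyproof mechanism for $k$ tiers is the restriction of a strategyproof mechanism for all weak preferences.

The decomposition of \citet{MS} makes this question natural. They express strategyproofness through three axioms on \emph{separations}, which split one indifference class into two. The axioms link reports with $k$ classes to reports with $k+1$ classes. This suggests designing a mechanism for coarse reports first and then refining it, one class at a time. Can this procedure get stuck, and if so, which axiom is responsible?

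In this note, we answer both questions. First, we show that the two invariance axioms are settled at four classes. If a mechanism is strategyproof for $k\ge4$ classes, then it has an extension to all weak preferences that satisfies both. This extension is unique and strategyproof on strict profiles, which yields a version of Gibbard's theorem for four classes. With three classes, such an extension need not exist.

Second, we show that with two or more agents the procedure can get stuck at every step from two classes onward, including the last one. In our example, an agent is unable to profit from abstaining only because another agent's report is coarse. For each $k\ge4$, the worst-case gain from misreporting under the best invariant extension tends to exactly $1/2$ as the number of alternatives grows. The obstruction requires both randomization and several agents: without either, three classes suffice.\footnote{Extension problems have been studied for mechanisms with money. \citet{LF} give an incentive compatible mechanism that does not extend to the convex hull of its type space, and \citet{HN} study extensions for a single agent. In voting, \citet{BBS} consider the opposite direction to ours, from strict to weak preferences, under further axioms; see also \citet{B07}. \citet{F} generalizes Gibbard's theorem to restricted domains of strict orders. We are not aware of earlier results on extension from a bounded number of indifference classes.}

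\section{Model}
There are $n$ agents and a set $M$ of $m\ge3$ alternatives. We write a weak preference order as the list $(M_1,\dots,M_K)$ of its indifference classes, from best to worst; empty sets in such a list are ignored. Its \emph{upper sets} are the sets $M_1\cup\dots\cup M_t$ for $0\le t\le K$. Let $\cR$ be the set of all weak orders, $\cR_k$ the set of those with at most $k$ classes, and $\cP$ the set of strict orders. We abbreviate $(A,M\setminus A)$ by $[A]$ and $A\cup\{a\}$ by $A+a$. An agent who reports $R^\circ=(M)$ is said to \emph{abstain}.

For $x\in\mathbb{R}^M$, let $x_A=\sum_{a\in A}x_a$. We denote the indicator vector of $A$ by $\one_A$, and set $e_a=\one_{\{a\}}$ and $\one=\one_M$. A \emph{mechanism on} a domain $\mathcal{E}\subseteq\cR$ is a map $\varphi:\mathcal{E}^n\to\Delta(M)$. An \emph{extension} of $\varphi$ is a mechanism on a larger domain that agrees with $\varphi$ on $\mathcal{E}^n$.

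The mechanism is \emph{$\varepsilon$-strategyproof} if
\[
\varphi_A(R_i',R_{-i})\le\varphi_A(R_i,R_{-i})+\varepsilon
\]
for every profile $R$, agent $i$, misreport $R_i'$, and upper set $A$ of $R_i$. Equivalently, no agent with utilities in $[0,1]$ gains more than $\varepsilon$ in expectation by misreporting. It is \emph{strategyproof} if this holds for $\varepsilon=0$. It is \emph{weakly strategyproof} for agent $i$ if no misreport by $i$ raises the probability of some upper set of $R_i$ without lowering that of another.

We use one external result. Call a mechanism \emph{unilateral} if it depends on the report of at most one agent, and \emph{duple} if all its lotteries are supported on one fixed pair of alternatives.

\medskip
\noindent\textbf{Gibbard's Theorem} \citep{G}\textbf{.} \emph{Every strategyproof mechanism on $\cP$ is a convex combination of strategyproof mechanisms on $\cP$, each of which is unilateral or duple.}

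\section{The Axioms}
A \emph{separation} replaces one class of an agent's report by two consecutive classes. \emph{Separation upper invariance} requires each class above the split class to keep its probability, and \emph{separation lower invariance} requires the same of each class below it. We call a mechanism \emph{invariant} if it satisfies both axioms. For an invariant mechanism, \emph{separation monotonicity} says that the higher of the two new classes does not lose probability. \citet{MS} prove that these three axioms characterize strategyproofness on $\cR$.

On $\cR_k$ with $k\ge2$, invariance for agent $i$ is equivalent to
\begin{equation}\label{eq:inv}
\varphi_A(R_i,R_{-i})=\varphi_A([A],R_{-i})\quad\text{whenever $A$ is an upper set of $R_i$.}
\end{equation}
Indeed, $R_i$ is reached from $[A]$ by separations within $\cR_k$, and under invariance each of them preserves the probability of every existing class. Conversely, every class is a difference of two upper sets. On other domains containing $\cR_2$, we take \eqref{eq:inv} as the definition of invariance. Strategyproofness implies \eqref{eq:inv}, because both $R_i$ and $[A]$ must maximize the probability of $A$.

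Invariance determines part of any extension. Let $3\le k<m$ and $\cD=\cR_k\cup\cP$. For $P\in\cP$, let $U_a(P)$ be the set of alternatives that $P$ ranks above $a$, and put
\[
P^a=\big(U_a(P),\ \{a\},\ M\setminus(U_a(P)+a)\big)\in\cR_3 .
\]
For $R_i\in\cR_k$ put $R_i^a=R_i$, and apply this notation to profiles agent by agent. The sets $U_a(P)$ and $U_a(P)+a$ are upper sets of both $P$ and $P^a$. By \eqref{eq:inv}, replacing $P$ by $P^a$ therefore preserves the probability of $a$. Hence every invariant extension $\psi$ to $\cR$ of a mechanism $\varphi$ on $\cR_k$ satisfies
\begin{equation}\label{eq:forced}
\psi_a(R)=\varphi_a(R^a)\qquad\text{for all $R\in\cD^n$ and $a\in M$.}
\end{equation}
The $m$ numbers on the right come from different profiles, so it is not evident that they sum to one.

\section{Extension Results}
Our first result shows that four classes make \eqref{eq:forced} consistent, and it bounds the resulting incentives to misreport.

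\begin{theorem}\label{thm:pos}
Let $4\le k<m$. Every strategyproof mechanism $\varphi$ on $\cR_k$ has an invariant extension $\psi$ to $\cR$ such that, for every profile $R$, agent $i$, misreport $R_i'$, and upper set $A$ of $R_i$:
\begin{enumerate}
\item[(i)] if $R_i'$ has more than $k$ classes, then $\psi_A(R_i',R_{-i})\le\psi_A(R)$;
\item[(ii)] in all cases, $\psi_{M\setminus A}(R_i',R_{-i})\ge\frac12\,\psi_{M\setminus A}(R)$.
\end{enumerate}
In particular, $\psi$ is $\frac12$-strategyproof, and its restriction to $\cP$ is strategyproof.
\end{theorem}

Thus only coarse misreports can be profitable. The next result shows that they cannot always be made unprofitable.

\begin{theorem}\label{thm:neg}
Let $n\ge2$ and $2\le k<\ell\le m$, with $\ell-k$ odd. There is a strategyproof mechanism on $\cR_k$ with the following property. Under every extension to $\cR_\ell$ that is invariant for agent~1 or weakly strategyproof for agent~1, there is a profile at which agent~2 has two classes and, by abstaining, raises the probability of the preferred class by
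\[
\frac12-\frac{k-1}{2\ell}.
\]
\end{theorem}

\begin{corollary}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] For every $2\le k<m$, some strategyproof mechanism on $\cR_k$ has no weakly strategyproof extension to $\cR_{k+1}$.
\item[(b)] For $4\le k<m$, let $\varepsilon^*$ be the least $\varepsilon$ such that every strategyproof mechanism on $\cR_k$ has an invariant, $\varepsilon$-strategyproof extension to $\cR$. Then
\[
\frac12-\frac{k-1}{2(m-1)}\ \le\ \varepsilon^*\ \le\ \frac12 .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $\ell=k+1$ and note that any gain by an agent with two classes violates weak strategyproofness. For (b), combine Theorem~\ref{thm:pos} with Theorem~\ref{thm:neg} for the $\ell\in\{m-1,m\}$ of the right parity.
\end{proof}

\begin{remark}
For $k\ge4$, a single candidate decides whether $\varphi$ has a strategyproof extension to $\cR$. Any such extension agrees on $\cD^n$ with the mechanism $\psi$ that we construct, by \eqref{eq:forced}. The remaining values of $\psi$ are obtained by random tie-breaking, which preserves strategyproofness. So a strategyproof extension exists if and only if $\psi$ is separation monotonic.
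\end{remark}

\begin{remark}
The lower bound in Theorem~\ref{thm:neg} concerns extensions that are invariant or weakly strategyproof for agent~1. We do not determine how small the gain can be made by extensions that are neither.
\end{remark}

Theorem~\ref{thm:pos} also carries Gibbard's theorem over to $\cR_k$, although this domain contains no strict order. Call $a$ a \emph{Condorcet winner} if, for each $b\ne a$, more than half of the agents strictly prefer $a$ to $b$.

\begin{corollary}
Let $4\le k<m$, and let $\varphi$ be strategyproof on $\cR_k$. There is a convex combination $\gamma$ of strategyproof unilateral and duple mechanisms on $\cP$ such that $\varphi_A(R)=\gamma_A(P)$ whenever, for each $i$, $P_i$ is a strict refinement of $R_i$ and $A$ is a union of classes of $R_i$. If $n\ge3$, then $\varphi$ cannot guarantee Condorcet winners a probability greater than $2/m$.
\end{corollary}
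\begin{proof}
Let $\gamma$ be the restriction of $\psi$ to $\cP$. The first claim follows from Gibbard's theorem and invariance. If $a$ is a Condorcet winner at a strict profile $P$, then it is one at $P^a$, and $\gamma_a(P)=\varphi_a(P^a)$. So $\gamma$ inherits any guarantee that $\varphi$ gives. For $m,n\ge3$, no strategyproof mechanism on $\cP$ guarantees Condorcet winners more than $2/m$ \citep[Theorem~4]{BLR}.
\end{proof}

Three classes are enough in two special cases, but Theorem~\ref{thm:pos} needs four.

\begin{theorem}\label{thm:three}
\begin{enumerate}
\item[(a)] Let $3\le k<m$, and let $\varphi$ be strategyproof on $\cR_k$. If $n=1$ or $\varphi$ is deterministic, then $\varphi$ has a strategyproof extension to $\cR$. In the second case, the extension can be chosen deterministic.
\item[(b)] If $n\ge2$ and $m\ge5$, some strategyproof mechanism on $\cR_3$ has no invariant extension to $\cR$.
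\end{enumerate}
\end{theorem}

Finally, with enough alternatives the obstruction persists for mechanisms that treat all agents alike (\emph{anonymity}) and all alternatives alike (\emph{neutrality}).

\begin{theorem}\label{thm:sym}
Let $n\ge2$, $k\ge3$, $J=\lceil(k+1)/2\rceil$, and $m>J^2+J$. Some anonymous, neutral, and strategyproof mechanism on $\cR_k$ has no strategyproof extension to $\cR$.
\end{theorem}

\section*{Proof of Theorem \ref{thm:pos}}
Define $\psi$ on $\cD^n$ by \eqref{eq:forced}. We first show that $\psi$ is an invariant mechanism (Lemmas~\ref{lem:four} and~\ref{lem:inv}). We then treat strict misreports (Lemma~\ref{lem:strict}) and coarse misreports (Lemma~\ref{lem:half}). The fourth class is needed only in the first lemma.

\begin{lemma}\label{lem:four}
Let $d:\cR_4\to\mathbb{R}^M$ and $h:2^M\to\mathbb{R}$ satisfy $d_A(Q)=h(A)$ whenever $A$ is an upper set of $Q$. Let $B\subseteq M$, and suppose that $d_B(Q)=0$ for all $Q\in\cR_4$. Then $\sum_{b\in B}d_b(P^b)=0$ for all $P\in\cP$.
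\end{lemma}
\begin{proof}
Let $C=M\setminus B$ and $A\subseteq M$. Evaluating $d_B$ at the orders
\[
(A\cap C,\ A\cap B,\ C\setminus A,\ B\setminus A)\quad\text{and}\quad(A\cap B,\ C,\ B\setminus A)
\]
gives
\begin{align*}
0&=h(A)-h(A\cap C)+h(M)-h(A\cup C),\\
0&=h(A\cap B)+h(M)-h(A\cup C).
\end{align*}
Hence $h(A)=h(A\cap B)+h(A\cap C)$ for all $A$. For $b\in B$ and $U=U_b(P)$, it follows that
\[
d_b(P^b)=h(U+b)-h(U)=h((U\cap B)+b)-h(U\cap B).
\]
The sum over $b\in B$ telescopes to $h(B)-h(\emptyset)=d_B([B])=0$.
\end{proof}

\begin{lemma}\label{lem:inv}
The map $\psi$ takes values in $\Delta(M)$ and is invariant on $\cD^n$.
\end{lemma}
\begin{proof}
Nonnegativity is clear. We prove the other claims on $\cD^i\times\cR_k^{n-i}$ by induction on $i$. For $i=0$ they hold because $\varphi$ is strategyproof. The profiles added in step $i$ have the form $(P,R_{-i})$ with $P\in\cP$, and by definition $\psi_a(P,R_{-i})=\psi_a(P^a,R_{-i})$.

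Put $f(A)=\psi_A([A],R_{-i})$. By the induction hypothesis,
\[
\psi_a(P,R_{-i})=f(U_a(P)+a)-f(U_a(P)).
\]
Summing over an upper set $A$ of $P$ gives $f(A)$. This is invariance for agent $i$, and the case $A=M$ shows that the probabilities sum to one.

Now let $j\ne i$, and let $B$ be an upper set of $R_j$. For a report $Q\in\cR_4$ of agent $i$, put
\[
d(Q)=\psi(Q,R_j,R_{-ij})-\psi(Q,[B],R_{-ij}).
\]
By the induction hypothesis for agent $i$, the value $d_A(Q)$ depends only on $A$ when $A$ is an upper set of $Q$. By the induction hypothesis for agent $j$, we have $d_B(Q)=0$. Lemma~\ref{lem:four} yields $\psi_B(P,R_j,R_{-ij})=\psi_B(P,[B],R_{-ij})$, which is invariance for agent $j$.
\end{proof}

The next lemma uses the standard greedy argument for submodular functions \citep{E}.

\begin{lemma}\label{lem:strict}
For all $P\in\cP$, $R_{-i}\in\cD^{n-1}$, and $A\subseteq M$, we have $\psi_A(P,R_{-i})\le\psi_A([A],R_{-i})$.
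\end{lemma}
\begin{proof}
Obtain $\bar P$ from $P$ by moving $A$ to the top, keeping the order within $A$ and within its complement. Fix $a\in A$, and write $U=U_a(P)$ and $V=U_a(\bar P)\subseteq U$. Put $f(X)=\varphi_X([X],R_{-i}^a)$. Let $x$ be the lottery that $\varphi$ selects when the others report $R_{-i}^a$ and agent $i$ reports
\[
\big(V,\ (U\setminus V)+a,\ M\setminus(U+a)\big).
\]
Since $\varphi$ is strategyproof,
\[
f(V)+f(U+a)=x_V+x_{U+a}=x_{V+a}+x_U\le f(V+a)+f(U).
\]
Therefore
\[
\psi_a(P,R_{-i})=f(U+a)-f(U)\le f(V+a)-f(V)=\psi_a(\bar P,R_{-i}).
\]
Sum over $a\in A$, and use $\psi_A(\bar P,R_{-i})=\psi_A([A],R_{-i})$ from Lemma~\ref{lem:inv}.
\end{proof}

\begin{lemma}\label{lem:half}
Let $R_i'\in\cR_k$, $R_{-i}\in\cD^{n-1}$, $A\subseteq M$, and $C=M\setminus A$. Then
$\psi_C([A],R_{-i})\le2\,\psi_C(R_i',R_{-i})$.
\end{lemma}
\begin{proof}
Let $T$ be the set of agents other than $i$ whose reports are strict. The agents outside $T+i$ have reports in $\cR_k$; we hold these fixed and omit them from the notation. By Lemmas~\ref{lem:inv} and~\ref{lem:strict}, the restriction $\gamma$ of $\psi$ to strict reports of the agents in $T+i$ is strategyproof.

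Choose a strict order $Q$ with upper set $A$. For each $c\in C$, choose a strict order $L_c$ that ranks $c$ last. Write $Q_T$ and $[A]_T$ for the profiles in which all members of $T$ report $Q$ and $[A]$, respectively. We claim that
\begin{equation}\label{eq:two}
\gamma_C(Q,R_T)\le\gamma_C(Q,Q_T)+\sum_{c\in C}\gamma_c(L_c,R_T).
\end{equation}
This inequality is linear in $\gamma$. By Gibbard's theorem, it suffices to check it for strategyproof unilateral and duple mechanisms. In each case, the left side equals one of the two nonnegative terms on the right.
\begin{itemize}
\item If the mechanism depends only on agent $i$, it equals the first term.
\item If the mechanism depends only on a member of $T$, it equals the second term.
\item For a duple whose pair lies within $A$ or within $C$, it equals the first term.
\item For a duple on $\{a,c\}$ with $a\in A$ and $c\in C$, both $Q$ and $L_c$ rank $a$ above $c$. By strategyproofness, both minimize the probability of $c$ against $R_T$. So the left side equals the second term.
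\end{itemize}

The left side of \eqref{eq:two} is $\psi_C([A],R_T)$ by invariance. It remains to bound each term on the right by $\psi_C(R_i',R_T)$. For the first term,
\[
\gamma_C(Q,Q_T)=\varphi_C([A],[A]_T)\le\varphi_C(R_i',[A]_T)\le\psi_C(R_i',R_T).
\]
These steps use invariance, strategyproofness of $\varphi$, and Lemma~\ref{lem:strict} for one member of $T$ at a time. For the second term, strategyproofness of $\varphi$ gives, for each $c\in C$,
\[
\gamma_c(L_c,R_T)=\varphi_c([M\setminus\{c\}],R_T^c)\le\varphi_c(R_i',R_T^c)=\psi_c(R_i',R_T).\qedhere
\]
\end{proof}

To define $\psi$ on all of $\cR^n$, replace each report outside $\cR_k$ independently by a uniformly random strict refinement, and take the expected outcome. Every upper set of an order is an upper set of its refinements, so \eqref{eq:inv} is preserved. Taking expectations in Lemmas~\ref{lem:strict} and~\ref{lem:half} gives (i) and (ii). This proves Theorem~\ref{thm:pos}.

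\section*{Proof of Theorem \ref{thm:neg}}
Our mechanism ignores agents $3,\dots,n$, whose reports we fix in $\cR_k$. Let $M=\{1,\dots,m\}$. Let $B$ and $C$ be the sets of odd and even numbers in $\{1,\dots,\ell\}$, and put
\[
S_j=\{j,\dots,\ell\},\qquad q=|B|=\lceil\ell/2\rceil,\qquad s=\lfloor k/2\rfloor .
\]
A \emph{slate} is a set of $q$ elements of $B\cup C$, at most $s$ of which are odd. Slates exist because $|C|\ge q-1$ and $s\ge1$.

Given $R_2$, build a slate $G(R_2)$ by scanning $B\cup C$ along a fixed strict refinement of $R_2$. Skip odd alternatives once $s$ of them have been taken, and stop at $q$ alternatives. For every upper set $A$ of $R_2$,
\[
|G(R_2)\cap A|=\min\big\{q,\ |A\cap C|+\min\{s,|A\cap B|\}\big\},
\]
and no slate contains more elements of $A$.

The mechanism $\varphi$ places $\ell$ tickets on alternatives and draws one ticket uniformly at random.
\begin{itemize}
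\item \emph{If agent 2 does not abstain}, each element of $G(R_2)$ receives a ticket. For each $j\in C$, a further ticket goes to an $R_1$-best element of $S_j$. Ties are broken by $R_2$, and then in favor of the smallest number.
\item \emph{If agent 2 abstains}, each element of $C$ receives a ticket. For each $j\in B$, a further ticket goes to an $R_1$-best element of $S_j$. This is the largest such element if $R_1\ne R^\circ$, and it is $j$ if $R_1=R^\circ$.
\end{itemize}

\begin{lemma}
The mechanism $\varphi$ is strategyproof on $\cR_k$.
\end{lemma}
\begin{proof}
Agent~1 influences only the tickets attached to the sets $S_j$. Under a truthful report, each of these goes to a best element of its set. So agent~1 cannot gain.

For agent~2, fix $R_1\in\cR_k$. Call a ticket vector \emph{admissible} if it has the form
\[
\one_G+\sum_{j\in C}e_{a_j},
\]
where $G$ is a slate and each $a_j$ is an $R_1$-best element of $S_j$. A truthful report $R_2\ne R^\circ$ maximizes the number of tickets in each of its upper sets over all admissible vectors. An agent with preference $R^\circ$ has nothing to gain. Every report other than abstention produces an admissible vector, so it suffices to show that abstention does too.

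If $R_1=R^\circ$, abstention produces $\one_{B\cup C}$. This is admissible, with $a_j=\min\{j+1,\ell\}$ and $G=(C\cup\{1\})\setminus\{\ell\}$.

Otherwise, for $1\le j\le\ell$, let $a_j$ be the largest $R_1$-best element of $S_j$. Let $z_1<\dots<z_r=\ell$ be the distinct values of the $a_j$, and put $z_0=0$. If $a_j=z$, then $a_{j'}=z$ for all $j\le j'\le z$. Hence $a_j=z_t$ exactly when $z_{t-1}<j\le z_t$. Since $a_{z_t}=z_t$, agent~1 strictly prefers $z_t$ to $z_{t+1}$ for $1\le t<r$. Thus $r\le k$.

Let $\pi(z)$ be $1$ for odd $z$ and $0$ for even $z$. Counting odd and even numbers in each interval $(z_{t-1},z_t]$ gives
\[
\sum_{j\in B}e_{a_j}-\sum_{j\in C}e_{a_j}
=\sum_{t=1}^r\big(\pi(z_t)-\pi(z_{t-1})\big)e_{z_t}
=\one_{B'}-\one_{C'}
\]
for some $B'\subseteq B$ and $C'\subseteq C$ with $|B'|-|C'|=\pi(\ell)$ and $|B'|+|C'|\le k$. So $2|B'|\le k+\pi(\ell)$. Since $\pi(\ell)=1$ only if $k$ is even, we get $|B'|\le s$. The set $G=(C\setminus C')\cup B'$ has $|C|+\pi(\ell)=q$ elements and is therefore a slate. Abstention produces
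\[
\one_C+\sum_{j\in B}e_{a_j}=\one_G+\sum_{j\in C}e_{a_j},
\]
which is admissible.
\end{proof}

Now consider the order
\[
R^*=\big(\{1\},\ \{2\}\cup\{\ell+1,\dots,m\},\ \{3\},\ \dots,\ \{\ell\}\big)\in\cR_\ell .
\]

\begin{lemma}
Let $\psi$ be an extension of $\varphi$ to $\cR_\ell$ that is invariant or weakly strategyproof for agent~1. Then $\psi_B(R^*,[B])=s/\ell$ and $\psi_B(R^*,R^\circ)=q/\ell$.
\end{lemma}
\begin{proof}
Let $(Q,R_2)$ be either $([C],[B])$ or $(R^\circ,R^\circ)$. At both profiles, each ticket attached to a set $S_j$ goes to $j$, the $R^*$-best element of $S_j$. Hence $\varphi_A(Q,R_2)=\varphi_A([A],R_2)$ for every upper set $A$ of $R^*$. We claim that
\begin{equation}\label{eq:same}
\psi_A(R^*,R_2)=\varphi_A(Q,R_2)\quad\text{for every upper set $A$ of $R^*$.}
\end{equation}
Under invariance, this follows from \eqref{eq:inv}. Under weak strategyproofness, the left side is at most the right side for each $A$, since otherwise agent~1 with preference $[A]$ would gain by reporting $R^*$. If one of these inequalities were strict, then reporting $Q$ with preference $R^*$ would violate weak strategyproofness. This proves \eqref{eq:same}.

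Since $B$ is a union of classes of $R^*$, it follows that $\psi_B(R^*,R_2)=\varphi_B(Q,R_2)$. The set $B$ receives $s$ tickets at $([C],[B])$ and $q$ tickets at $(R^\circ,R^\circ)$.
\end{proof}

At the profile $(R^*,[B])$, agent~2 therefore gains $(q-s)/\ell$ by abstaining. Since $\ell-k$ is odd, $q-s=(\ell-k+1)/2$. This proves Theorem~\ref{thm:neg}.

\section*{Proof of Theorem \ref{thm:three}}
\emph{Part (a).} For $n=1$, the proofs of Lemmas~\ref{lem:inv} and~\ref{lem:strict} do not use Lemma~\ref{lem:four}, so they are valid for $k\ge3$. Together with strategyproofness of $\varphi$, they give $\psi_A(R')\le\psi_A([A])$ for all $R'\in\cD$, with equality if $A$ is an upper set of $R'$. Random tie-breaking then yields a strategyproof extension to $\cR$.

For deterministic $\varphi$, we enlarge the domain of one agent $i$ at a time from $\cR_k$ to $\cR$. Let $O(R_{-i})$ be the set of alternatives that $i$ can obtain with reports in $\cR_k$. For each $R_i\notin\cR_k$, fix a strict refinement $P$ of $R_i$, and select the $P$-best element of $O(R_{-i})$. Every report of $i$ now yields a best element of $O(R_{-i})$ for that report, so $i$ cannot gain.

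Suppose that, against such an $R_i$, two reports of an agent $j\ne i$ lead to different outcomes $a$ and $b$, named so that $P$ ranks $a$ above $b$. Then $a$ is not in the set from which $b$ was selected. If $i$ instead reports $(\{a\},\{b\},M\setminus\{a,b\})\in\cR_3$, the same two reports of $j$ again lead to $a$ and $b$, respectively. So the incentive constraints of $j$ follow from those that held before the enlargement.

\medskip
\noindent\emph{Part (b).} We may ignore all agents except 1 and 2. Fix $c\in M$. Since $m\ge5$, there are orders $R_i^*=(X_i,\{c\},Y_i)$, $i=1,2$, such that each of $X_1,Y_1$ meets each of $X_2,Y_2$. We construct $d:\cR_3^2\to\mathbb{R}^M$ such that, for $\{i,j\}=\{1,2\}$ and every upper set $A$ of $R_i$,
\begin{equation}\label{eq:d}
d_A(R_1,R_2)=\begin{cases}1&\text{if $A=X_i+c$ and $R_j=R_j^*$,}\\0&\text{otherwise.}\end{cases}
\end{equation}
Put $d(R_1^*,R_2^*)=e_c-e_y$ for some $y\in Y_1\cap Y_2$.

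Next, suppose that $R_j=R_j^*$, that $R_i\ne R_i^*$, and that $X_i+c$ is an upper set of $R_i$. Let $E$ be the last class of $R_i$ inside $X_i+c$, and let $F$ be the following class. Since $R_i$ has at most three classes, $E=X_i+c$ or $F=Y_i$. In the latter case $E\ne\{c\}$, because $R_i\ne R_i^*$. In both cases, one of $E,F$ meets both $X_j$ and $Y_j$, and the other meets at least one of them. So some $u\in E$ and $v\in F$ are tied in $R_j^*$, and we put $d(R_1,R_2)=e_u-e_v$. At all remaining profiles, put $d=0$. These choices satisfy \eqref{eq:d}.

Let $\beta$ be the mechanism that draws one of the two agents and a pair of alternatives uniformly at random. It selects that agent's preferred member of the pair, using a fair coin in case of a tie. If $A$ is an upper set of $R_i$ but not of $R_i'$, then switching from $R_i$ to $R_i'$ strictly lowers $\beta_A$. If $A$ is an upper set of both, then neither $\beta_A$ nor $d_A$ changes. Hence
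\[
\varphi=\tfrac12\beta+\tfrac1{2m}\one+\delta d
\]
is a strategyproof mechanism on $\cR_3$ for small $\delta>0$.

Let $P$ be a profile of strict refinements of $R_1^*$ and $R_2^*$. We have $\beta_a(P^a)=\beta_a(P)$ for all $a$, and $d_c(P^c)=1$. For $a\ne c$ we have $d(P^a)=0$, because $\{a\}$ is a class of each $P_i^a$ but of neither $R_i^*$. Thus $\sum_a\varphi_a(P^a)=1+\delta$. By \eqref{eq:forced}, no invariant extension exists.

\section*{Proof of Theorem \ref{thm:sym}}
We build on the point voting schemes of \citet{B79}. For a score vector $u\in\mathbb{R}^m$ with sum zero and an order $Q$, let $\sigma^u_a(Q)$ be the expected score of the position of $a$ in a uniformly random strict refinement of $Q$. Then $\sigma^u(R^\circ)=0$. If $u$ is nonincreasing, then $\sigma^u_A(Q)\le u_1+\dots+u_{|A|}$, with equality when $A$ is an upper set of $Q$.

Identify both alternatives and positions with $1,\dots,m$. Let $C=\{1,3,\dots,2J-1\}$, $B=M\setminus C$, and $t=|B|=m-J>J^2$. Put
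\[
w=\one_B-\frac tm\one,\qquad v=\sum_{p\in C}\Big(\one_{\{1,\dots,p\}}-\frac pm\one\Big).
\]
Both $v$ and $v+w$ are nonincreasing, since $v$ drops by one wherever $w$ rises by one. Let $V(r)$ and $W(r)$ be the sums of the $r$ largest entries of $v$ and $w$. Then $V$ is concave and $W(r)=\min\{r,t\}-rt/m$. The elements of $C$ are at most $t$ and sum to $J^2$, so
\[
g:=W(t)-V(t)=(t-J^2)(m-t)/m>0 .
\]

\begin{lemma}
For all $Q\in\cR_k$ and $A\subseteq M$, we have $\sigma^w_A(Q)-V(|A|)<g$.
\end{lemma}
\begin{proof}
The function $W-V$ is convex on $[0,t]$ and on $[t,m]$, and it vanishes at $0$ and $m$. So it is smaller than $g$ except at $t$. Since $\sigma^w_A(Q)\le W(|A|)$, the claim can fail only if $A$ occupies exactly the positions in $B$ in every strict refinement of $Q$. Then no class of $Q$ covers both a position in $B$ and a position in $C$. The positions $1,\dots,2J$ alternate between $C$ and $B$, so $Q$ would have at least $2J>k$ classes.
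\end{proof}

Let $\lambda$ be the maximum of $\sigma^w_A(Q)-V(|A|)$ over $Q\in\cR_k$ and $A\subseteq M$, so that $0\le\lambda<g$. Put $z=v+\lambda(e_1-e_m)$ and
\[
\chi(Q,Q')=\sigma^z(Q)+\sigma^z(Q')+
\begin{cases}\sigma^w(Q)+\sigma^w(Q')&\text{if $R^\circ\in\{Q,Q'\}$,}\\0&\text{otherwise.}\end{cases}
\]
The map $\chi$ is symmetric, and we check the incentive constraints on $\cR_k$ for its second argument. If $Q=R^\circ$, then $\chi(Q,\cdot)=\sigma^{z+w}$, and $z+w$ is nonincreasing. Now let $Q\ne R^\circ$, and let $A\notin\{\emptyset,M\}$ be an upper set of the true order. Apart from the constant $\sigma^z_A(Q)$, the truthful report gives $A$ the value $V(|A|)+\lambda$. No other report different from $R^\circ$ gives more, because $z$ is nonincreasing. Abstention gives $\sigma^w_A(Q)\le V(|A|)+\lambda$.

For small $\delta>0$, it follows that
\[
\varphi(R)=\frac1m\one+\delta\sum_{i<j}\chi(R_i,R_j)
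\]
is an anonymous, neutral, and strategyproof mechanism on $\cR_k$.

Consider any invariant extension to $\cR$. Let agents $1,\dots,n-1$ report $P=(\{1\},\dots,\{m\})$, and let agent $n$ have preference $[B]$. For every $a$ and $u$, we have $P^a\ne R^\circ$ and $\sigma_a^u(P^a)=u_a$. By \eqref{eq:forced}, abstention by agent $n$ therefore raises the probability of $B$ by
\[
\delta(n-1)\big(W(t)-V(t)-\lambda\big)=\delta(n-1)(g-\lambda)>0 .
\]
Every strategyproof extension is invariant, so none exists. This proves Theorem~\ref{thm:sym}.

\begin{thebibliography}{99}
\bibitem[Barber\`a(1979)]{B79} Barber\`a, S. 1979. Majority and positional voting in a probabilistic framework. \emph{Review of Economic Studies} 46, 379--389.
\bibitem[Barber\`a(2007)]{B07} Barber\`a, S. 2007. Indifferences and domain restrictions. \emph{Analyse \& Kritik} 29(2).
\bibitem[Brams and Fishburn(1978)]{BF} Brams, S.~J., and P.~C. Fishburn. 1978. Approval voting. \emph{American Political Science Review} 72, 831--847.
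\bibitem[Brandl et~al.(2016)]{BBS} Brandl, F., F. Brandt, and W. Suksompong. 2016. The impossibility of extending random dictatorship to weak preferences. \emph{Economics Letters} 141, 44--47.
\bibitem[Brandt et~al.(2022)]{BLR} Brandt, F., P. Lederer, and R. Romen. 2022. Relaxed notions of Condorcet-consistency and efficiency for strategyproof social decision schemes. arXiv:2201.10418.
\bibitem[Edmonds(1970)]{E} Edmonds, J. 1970. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 69--87. Gordon and Breach.
\bibitem[Farace(2026)]{F} Farace, G. 2026. Rows and columns: Gibbard's theorems on restricted domains. arXiv:2612.31716.
\bibitem[Gibbard(1977)]{G} Gibbard, A. 1977. Manipulation of schemes that mix voting with chance. \emph{Econometrica} 45, 665--681.
\bibitem[Hart and Nisan(2026)]{HN} Hart, S., and N. Nisan. 2026. Extending mechanisms. arXiv:2610.27839.
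\bibitem[Lundy and Fu(2020)]{LF} Lundy, T., and H. Fu. 2020. Limitations of incentive compatibility on discrete type spaces. arXiv:2002.01046.
\bibitem[Mennle and Seuken(2020)]{MS} Mennle, T., and S. Seuken. 2020. An axiomatic decomposition of strategyproofness for ordinal mechanism with indifferences. arXiv:2007.07104.
\end{thebibliography}

\end{document}
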